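# Sharp Minimax Regret for Choosing How Many Influence-Ranked External Controls to Borrow in a Gaussian Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

A small randomized controlled trial (RCT) can be supplemented with external controls. Yang, Li and Wu (2025) rank these controls by an influence score and seek the top-$K$ set whose treatment effect estimator has the smallest mean squared error (MSE). We determine how close any estimator can come to this oracle in a Gaussian trial with known variance. Let $v$ be the variance of the trial's control mean, so that ignoring the external controls has regret at most $v$. For any $M$ candidate sets, regret $\Delta_Mv$ is attainable, where

$$1-\Delta_M=(1+o(1))\,2^{13/8}\pi\,M^{3/4}e^{-\pi M/\sqrt2}\qquad(M\to\infty).$$

This guarantee is asymptotically optimal for influence ranking. The lower bound holds without covariates, for every fixed grid of $M$ borrowing fractions in $(0,1)$, when the external sample grows faster than the trial's control arm. It persists when the external outcome law converges to the trial's control law in total variation. In the same regime, if every $K$ is a candidate, borrowing nothing is asymptotically minimax for regret.

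## 1 Introduction

RCTs give unbiased estimates of treatment effects, but their control arms are often small. External controls can reduce the variance, at the risk of bias when they differ from the trial's patients. Selective borrowing tries to keep the benefit by using only those external patients who resemble the trial's controls.

Yang, Li and Wu [1] do this in two steps. They rank the external controls by their influence on the outcome model fitted to the trial, which gives nested top-$K$ sets. They then target the set with the smallest MSE, and estimate it by minimizing an estimated MSE. An attraction of the method is that it leaves the external distribution unrestricted.

*We ask how close any replacement for the second step can come to its target. This requires knowing (a) which families of estimators the ranking can produce, and (b) how well one can compete with the best member of such a family.*

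*On question (a)*, we show that the ranking is as flexible as it could be. In a trial without covariates and with a much larger external sample, $M$ top-$K$ means can imitate any $M$ nondecreasing step functions of the trial's control mean. A vanishing perturbation of exchangeability is enough.

*On question (b)*, the problem becomes that of competing with $M$ estimators of one normal mean, all computed from the same observation. We find the exact asymptotic advantage of the best procedure over the observation itself.

Our contributions, all for Gaussian trials with known variance, are as follows.

- We show that regret $\Delta_Mv$ is attainable at every sample size, for arbitrary candidates of finite risk (Theorem 1).
- We prove a matching lower bound for influence ranking, without covariates and with a diverging ratio of external to trial controls (Theorem 2).
- We evaluate $1-\Delta_M$ as $M\to\infty$, including its leading constant (Theorem 3).
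- We give explicit bounds for small $M$, such as $\Delta_3>0.969$ and $\Delta_7>0.99999$.

## 2 Related Work

Individual external controls have been selected by bias penalization [3], conformal $p$-values [4] and influence scores [1]. The extended study [2] of the influence method adds a convergence rate for the estimated MSE of a given set and examines the validity of the selection. We instead bound the regret of every estimator, on the scale of the MSE itself.

The compromise between an unbiased and a possibly biased estimator was studied by Bickel [5]. Armstrong, Kline and Sun [6] find the optimal adaptation to an unknown bias bound, and Yao and Yin [7] extend this to functional discrepancies of external controls. Their oracles know a class containing the bias. Ours knows the best among several sets that were themselves chosen using the trial outcomes.

Optimal aggregation rates are known for fixed and affine candidates [8, 9], and there are oracle inequalities for general candidates [10]. For a scalar mean, a remainder of order $v\log M$ does not improve on the trivial remainder $v$. The quantity of interest is therefore the gap $1-\Delta_M$, and we know of no earlier evaluation of it. The closest work analytically is that of Barletta and Dytso [11], who bound the Fisher information of a Gaussian mixture through the entropy of its mixing law. In our problem the number of atoms and the entropy are unbounded.

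Our proofs use Brown's identity [12], a two-point bound in the spirit of Brown and Low [13], and the one-dimensional function of Cohn and Elkies [14]. Placing that function tangent to a potential follows the linear programming method of Cohn and Kumar [15].

## 3 Preliminaries

Write $\phi$ for the standard normal density and $\mathrm{TV}$ for total variation distance. The estimand is $\tau=\mu_1-\mu_0$, the difference of the mean outcomes in the two arms. The lower bounds use the following model.

**Assumption 1 (Gaussian trial without covariates).** We observe three independent i.i.d. samples: $n_1$ treated outcomes from $N(\mu_1,1)$, $n\ge2$ control outcomes from $N(\mu_0,1)$, and $N$ external outcomes $Y_1,\dots,Y_N$ from a law $Q$ with finite variance.

Let $\hat\mu_1,\hat\mu_0$ be the arm averages. The trial-only estimator is $\hat\tau_{\rm aipw}=\hat\mu_1-\hat\mu_0$, and $v=1/n$.

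The outcome model of [1] reduces to $\hat\theta=n\hat\mu_0/(n+\lambda/2)$, where the ridge parameter $\lambda\ge0$ is fixed. The influence score of $Y_j$ is $|Y_j-\hat\theta|$ times an almost surely positive factor that is common to all $j$. Hence the top-$K$ set $\mathcal S_K$ consists of the $K$ external outcomes nearest to $\hat\theta$; ties are broken by index. With empirical nuisance estimates, the fused estimator of [1] is

$$\hat\tau_K=\hat\mu_1-\hat m_K,\qquad \hat m_K=\frac{n\hat\mu_0+\sum_{j\in\mathcal S_K}Y_j}{n+K}.$$

For $0<\varepsilon\le1$, let $\mathcal P(\varepsilon)$ contain all $(\mu_1,\mu_0,Q)$ with $\mathrm{TV}(Q,N(\mu_0,1))\le\varepsilon$. The choice $\varepsilon=1$ imposes no comparability. For a set $\mathcal K$ of candidate sizes, the normalized minimax regret is

$$\mathcal R_n(\mathcal K,\mathcal P)=n\,\inf_{\hat\tau}\ \sup_{\mathcal P}\Big\{\mathrm{MSE}(\hat\tau)-\min_{K\in\mathcal K}\mathrm{MSE}(\hat\tau_K)\Big\}.$$

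The infimum is over all estimators, whether or not they select a set. Each MSE is the true one and includes the randomness of the ranking.

Our answer involves one sequence of constants. Let $(H,L)$ be a finitely supported random element of $\mathbb R\times\{1,\dots,M\}$. Let $Z=H+\xi$, with $\xi\sim N(0,1)$ independent of $(H,L)$. Writing $\mathrm{mmse}(H\mid\cdot)=\mathbb E\,\mathrm{Var}(H\mid\cdot)$, define

$$\Delta_M=\sup_{(H,L)}\big\{\mathrm{mmse}(H\mid Z)-\mathrm{mmse}(H\mid Z,L)\big\}.$$

If $f$ is the density of $Z$, Brown's identity [12] states that $\mathrm{mmse}(H\mid Z)=1-J$, where $J=\int f'^2/f$. Thus

$$1-\Delta_M=\inf_{(H,L)}(J+\beta),\qquad \beta=\mathrm{mmse}(H\mid Z,L).\tag{1}$$

## 4 Motivation

The bias and variance formulas of [1] treat the borrowed set as a sample from a given population. With abundant external data, this suggests viewing the candidates as $M$ fixed guesses for $\mu_0$. Suppose one guess is correct. A prior on $M$ points has $J\ge M^{-2}$ (see [11]), so examples of this kind cannot force regret above $(1-M^{-2})v$.

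This view leaves out two features of influence ranking.

- **The candidates follow the trial.** The borrowed window is centred at $\hat\theta$. A top-$K$ mean can therefore act as a rounding rule, accurate at every point of a widely spaced lattice.
- **Nesting barely constrains them.** Windows of different sizes end at different places. Each can respond to $\hat\theta$ in its own way, and so round to its own lattice.

The union of $M$ coarse lattices can be a fine lattice. Knowing that $\mu_0$ lies on a fine lattice is almost useless to the analyst, whereas the oracle also knows which coarse lattice contains it.

## 5 Candidate Estimators Generated by Influence Scores

Fix $0<\rho_1<\dots<\rho_M<1$, and put $K_k=\lceil\rho_kN\rceil$ and $\mathcal K_\rho=\{K_1,\dots,K_M\}$.

**Lemma 1.** *Under Assumption 1, let $n\to\infty$ and $N/n\to\infty$. Let $t_1,\dots,t_M$ be nondecreasing step functions with finitely many jumps, and let $B_n\to\infty$ with $B_n=o(\sqrt n)$. There are laws $Q_n$ with $\mathrm{TV}(Q_n,N(0,1))=O(B_n/\sqrt n)$ such that, for every fixed $h$ and $k$, under $\mu_0=h/\sqrt n$ and $Q=Q_n$,*

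$$\mathbb E\big\{\sqrt n\,\hat m_{K_k}-t_k(\sqrt n\,\hat\mu_0)\big\}^2\to0.$$

The construction places pairs of small atoms at the two ends of each window. As $\hat\theta$ increases, a left atom leaves exactly when its partner enters, which produces one jump. The law $Q_n$ does not depend on $h$, so the external data carry no information about $h$.

## 6 Minimax Regret against the Optimal Borrowed Set

Section 6.1 identifies the minimax regret with $\Delta_M$. Section 6.2 evaluates this constant.

### 6.1 Matching Upper and Lower Bounds

The upper bound holds in a larger model.

**Assumption 2 (Gaussian control estimate).** The statistics $\hat\mu_1,\hat\mu_0$ and a random vector $W$ are independent. The first is unbiased for $\mu_1$ with finite variance, and $\hat\mu_0\sim N(\mu_0,v)$ with $v$ known. The law of $W$ is arbitrary.

Assumption 1 is the case in which $W$ is the external sample. Assumption 2 also covers Gaussian linear outcome models with known variance, conditionally on a full-rank trial design. There $\mu_a$ is the regression function of arm $a$ averaged over the trial's covariates, and $\hat\mu_a$ is its least squares estimate. The vector $W$ holds the external data and the component of the control outcomes orthogonal to $\hat\mu_0$.

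**Theorem 1 (Attainable regret).** *Under Assumption 2, let $\hat\tau^{(k)}=\hat\mu_1-T_k(\hat\mu_0,W)$ for $k\le M$. Suppose the $T_k$ are Borel and $\mathbb E\,T_k(h+\sqrt v\xi,w)^2<\infty$ for all $h,w$. There is an estimator $\hat\tau$, depending only on the data, $v$ and the $T_k$, such that for every distribution in the model*

$$\mathrm{MSE}(\hat\tau)\le\min_k\mathrm{MSE}(\hat\tau^{(k)})+\Delta_Mv.$$

Theorem 1 follows from minimax duality and uses no property of the ranking. The next result shows that, in the stated regime, no such property can improve it.

**Theorem 2 (Exact regret for influence ranking).** *Under Assumption 1, let $n\to\infty$, $N/n\to\infty$ and $\sqrt n\,\varepsilon_n\to\infty$. For every fixed grid $0<\rho_1<\dots<\rho_M<1$,*

$$\mathcal R_n(\mathcal K_\rho,\mathcal P(\varepsilon_n))\to\Delta_M.$$

*For the full family $\mathcal K=\{1,\dots,N\}$ used in [1], the limit is $1$, and $\hat\tau_{\rm aipw}$ attains it.*

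The scale $n^{-1/2}$ for $\varepsilon_n$ cannot be lowered. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, the external median, clipped to $[\hat\mu_0-1,\hat\mu_0+1]$, estimates $\mu_0$ with MSE $O(\varepsilon_n^2+N^{-1}+e^{-cn})$ for some $c>0$. This is $o(1/n)$ if $\sqrt n\,\varepsilon_n\to0$ and $N/n\to\infty$.

### 6.2 The Size of the Optimal Regret

**Theorem 3 (Sharp asymptotics).** *Put $m=\pi M/\sqrt2$. As $M\to\infty$,*

$$1-\Delta_M=(1+o(1))\,4\pi^{1/4}m^{3/4}e^{-m}=(1+o(1))\,2^{13/8}\pi M^{3/4}e^{-\pi M/\sqrt2}.$$

The exponent comes from a balance. On a lattice of spacing $D$, the oracle's error is about $e^{-D^2/8}$. On a lattice of spacing $D/M$, the analyst's gain is about $e^{-(2\pi M/D)^2}$. The two exponents have product $m^2$, so they balance at $m$.

The main work is to show that no other $(H,L)$ does asymptotically better. We draw twice from the posterior of $H$ given a very noisy observation. Small $\beta$ forces the two draws to nearly coincide with a certain probability, and a Fourier argument converts that probability into a lower bound on $J$.

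## 7 Two Synthetic Examples

The lattice example gives a bound for each $M$.

**Proposition 1.** *If $D\ge1$ and $x=(2\pi M/D)^2\ge3$, then*

$$1-\Delta_M\le\frac{2xe^{-x}}{1-3e^{-x/2}}+\pi D\phi(D/2)+16D\phi(D).$$

| $M$ | 2 | 3 | 5 | 7 |
|---|---|---|---|---|
| $D$ | 5.6 | 7 | 9 | 11 |
| Upper bound on $1-\Delta_M$ | $0.23$ | $0.031$ | $6\times10^{-4}$ | $8\times10^{-6}$ |

The laws of Lemma 1 have narrow gaps and small atoms. When every $K$ is a candidate, a single familiar law already gives the largest possible minimax regret.

**Proposition 2.** *Under Assumption 1, let $\mathcal P_{\exp}$ be the model in which $Q$ is standard exponential, $\mu_0\in[1/4,3/4]$ and $\mu_1\in\mathbb R$. If $n\to\infty$ and $N/n\to\infty$, then $\mathcal R_n(\{1,\dots,N\},\mathcal P_{\exp})\to1$.*

## 8 Conclusion

We have found the limiting minimax regret against the best influence-ranked set in a Gaussian trial without covariates and with abundant external data. The best guarantee improves on that of no borrowing by an amount exponentially small in the number of candidates. In this regime, no better estimate of the MSE can yield a uniform oracle inequality with remainder $o(1/n)$ once $M\ge2$.

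These are worst-case statements, and they allow gains from borrowing at particular distributions. Two limitations remain. We do not determine the exact regret when $N/n$ stays bounded, and Theorem 1 proves existence without giving an efficient algorithm.

## Appendix A: Technical Proofs

### Proof of Lemma 1

*First, we construct $Q_n$.* Write $t_k(z)=a_k+\sum_ja_{kj}\mathbf 1\{z>z_{kj}\}$ with $a_{kj}\ge0$; values at the jumps are irrelevant. Define $c_k$ by $\mathbb P(|\xi|\le c_k)=\rho_k$, and put $b=B_n/\sqrt n$. Take $n$ large enough that all $|z_{kj}|<B_n$ and the bands below are disjoint.

Modify $N(0,1)$ as follows.

1. Delete the mass in each band $\{y:\big||y|-c_k\big|\le b\}$. This leaves symmetric shells $A_1,\dots,A_{M+1}$, numbered outwards.
2. Add an atom of mass $\rho_ka_{kj}/(2c_k\sqrt n)$ at each of the two points $z_{kj}/\sqrt n\pm c_k$.
3. On $A_k$, multiply the density by $1+u_k+u_k'\,\mathrm{sign}(y)$.

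Let $|\theta|<b$ with $\sqrt n\theta$ not a jump point, and set $I_k(\theta)=(\theta-c_k,\theta+c_k)$. This interval contains all shells and bands nearer to the origin than band $k$, and none farther out. It contains exactly one atom of each pair in band $k$, namely the right one if $\sqrt n\theta>z_{kj}$ and the left one otherwise. So its mass does not depend on $\theta$, and its first moment jumps by $\rho_ka_{kj}/\sqrt n$ at $\theta=z_{kj}/\sqrt n$.

By symmetry, $u_k$ changes only the mass of $A_k$, and $u_k'$ changes only its first moment. Their coefficients are bounded away from zero. We can therefore choose $u_k,u_k'=O(b)$, successively for $k=1,\dots,M$, so that

$$Q_n(I_k(\theta))=\rho_k,\qquad \int_{I_k(\theta)}y\,dQ_n(y)=\rho_k\,t_k(\sqrt n\theta)/\sqrt n.\tag{A.1}$$

Take $u_{M+1}'=0$, and choose $u_{M+1}=O(b)$ to make the total mass one. For large $n$, $Q_n$ is a probability law with $\mathrm{TV}(Q_n,N(0,1))=O(b)$ and uniformly bounded eighth moment.

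*Second, we treat the event $|\hat\theta|<b$.* Write $K=K_k$, and let $\bar Y$ be the average over $\mathcal S_K$. Let $\hat c$ be the $K$th smallest value of $|Y_j-\hat\theta|$. Since $(N-K+1)\hat c^8\le\sum_j|Y_j-\hat\theta|^8$, we have $\mathbb E\hat c^8=O(1)$.

Put $\mathcal I=\{j:Y_j\in I_k(\hat\theta)\}$. One of $\mathcal I$ and $\mathcal S_K$ contains the other, so

$$\Big|\sum_{\mathcal S_K}Y_j-\sum_{\mathcal I}Y_j\Big|\le\big||\mathcal I|-K\big|\,(b+c_k+\hat c).\tag{A.2}$$

Given $\hat\theta$, the count $|\mathcal I|$ is binomial with parameters $(N,\rho_k)$. By Cauchy–Schwarz, the right side of (A.2) has second moment $O(N)$ on our event. The sum over $\mathcal I$ has conditional variance $O(N)$, and (A.1) gives its conditional mean. Hence

$$\mathbb E\big[\{\sqrt n\,\bar Y-t_k(\sqrt n\hat\theta)\}^2;\,|\hat\theta|<b\big]=O(n/N)\to0.$$

*Third, we treat the event $|\hat\theta|\ge b$.* Let $d$ be the largest discrepancy, over intervals, between the external empirical law and $N(\hat\theta,1)$. Put $\nu=N^{-1}\sum_{\mathcal S_K}\delta_{Y_j-\hat\theta}$. For $0<t<\hat c$, both $\nu((t,\hat c])$ and $\nu([-\hat c,-t))$ are within $d$ of $\int_t^{\hat c}\phi$. Integrating their difference over $t$ gives

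$$|\bar Y-\hat\theta|\le2\hat c\,d\,N/K.$$

On the present event, $d\le d_N+O(|\hat\theta|)$, where $d_N$ is the corresponding discrepancy from $Q_n$. The DKW inequality gives $\mathbb Ed_N^8=O(N^{-4})$. Thus $\sqrt n\,\bar Y\mathbf 1\{|\hat\theta|\ge b\}$ is bounded in $L^4$. The event has vanishing probability, so this variable tends to zero in $L^2$.

*Finally*, $\sqrt n\hat\mu_0\sim N(h,1)$ and $\hat\theta/\hat\mu_0\to1$. Bounded convergence gives $t_k(\sqrt n\hat\theta)-t_k(\sqrt n\hat\mu_0)\to0$ in $L^2$. Since $n/(n+K)\to0$, we may replace $\bar Y$ by $\hat m_K$. $\square$

### Proof of Theorem 1

Rescale so that $v=1$. Write $R_\delta(h)=\mathbb E\{\delta(h+\xi)-h\}^2$ and $r_w(h)=\min_kR_{T_k(\cdot,w)}(h)$. The function $r_w$ is continuous, because Gaussian risks that are finite everywhere are continuous. By Fatou's lemma, $R_\delta(h)$ is lower semicontinuous in $h$, and also in $\delta\in L^2(\phi)$. Hence the convex sets

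$$C_h(w)=\{\delta\in L^2(\phi):R_\delta(h)\le r_w(h)+\Delta_M\}$$

are weakly closed. The set $C_0(w)$ is bounded, so it is weakly compact.

Fix $w$ and a finite set of means. Given a prior for $H$ on this set, let $L$ be an index attaining $r_w(H)$. Then

$$\min_\delta\mathbb E\{R_\delta(H)-r_w(H)\}=\mathrm{mmse}(H\mid Z)-\mathbb E\{T_L(Z,w)-H\}^2\le\Delta_M.$$

Apply Sion's minimax theorem on the weakly compact set of rules with values in the convex hull of these means. It shows that any finitely many $C_h(w)$ intersect. By compactness, $C(w)=\bigcap_{h\in\mathbb Q}C_h(w)$ is nonempty. By semicontinuity in $h$, its elements satisfy the bound at all real $h$.

The graph of $C$ is Borel. The Jankov–von Neumann theorem [16, Theorem 18.1] gives a universally measurable selection from any Borel subset of a product of Polish spaces with nonempty sections. Let $\delta_w\in C(w)$ be such a selection. Then $\delta(z,w)=\limsup_j j\int_z^{z+1/j}\delta_w$ is a jointly measurable version. By independence,

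$$\mathbb E\{\delta(\hat\mu_0,W)-\mu_0\}^2\le\mathbb E\,r_W(\mu_0)+\Delta_M\le\min_k\mathbb E\{T_k(\hat\mu_0,W)-\mu_0\}^2+\Delta_M.$$

Take $\hat\tau=\hat\mu_1-\delta(\hat\mu_0,W)$ and add $\mathrm{Var}(\hat\mu_1)$ to both sides. $\square$

### Proof of Theorem 2

Theorem 1 gives $\mathcal R_n\le\Delta_M$ for the grid.

For the lower bound, fix $(H,L)$ and $\eta>0$. Each function $z\mapsto\mathbb E[H\mid Z=z,L=k]$ is bounded, and it is nondecreasing because its derivative is a conditional variance. Uniform approximation gives nondecreasing step functions with $\mathbb E\{t_L(Z)-H\}^2\le\beta+\eta$. For unused labels take $t_k=0$.

Apply Lemma 1 with $B_n=(\sqrt n\varepsilon_n)^{1/2}$. Use the prior under which $Q=Q_n$, $\mu_0=H/\sqrt n$, and independently $\mu_1\sim N(0,A)$. For large $n$ it is supported on $\mathcal P(\varepsilon_n)$.

The external data are independent of the parameters, so every estimator has average MSE at least

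$$\frac1{n_1+1/A}+\frac{\mathrm{mmse}(H\mid Z)}n.\tag{A.3}$$

By Lemma 1, the oracle's average MSE is at most $1/n_1+(\beta+\eta+o(1))/n$, whatever the value of $A$. Subtract, and let $A\to\infty$, then $n\to\infty$, then $\eta\to0$. Taking the supremum over $(H,L)$ gives $\liminf\mathcal R_n\ge\Delta_M$.

The full family contains every grid, and $\Delta_M\to1$ by Theorem 3. Conversely, every candidate has MSE at least $1/n_1$, so the regret of $\hat\tau_{\rm aipw}$ is at most $1/n$. $\square$

### Proof of Proposition 1

Put $s=D/M$. Let $H$ be uniform on $\{s,2s,\dots,\ell s\}$, and let $L\equiv H/s\pmod M$. We bound the two terms of (1) as $\ell\to\infty$.

*First, we bound $J$.* With $q=e^{-x/2}<1/4$, Poisson summation gives

$$f_*(z):=s\sum_{j\in\mathbb Z}\phi(z-js)=1+2\sum_{j\ge1}q^{j^2}\cos(j\sqrt x\,z).$$

The distance from $H$ to both ends of its support diverges in probability. Hence $(f'/f)(Z)\to(f_*'/f_*)(\xi)$ in probability. Also $(f'/f)(Z)=-\mathbb E[\xi\mid Z]$ has fourth moment at most $3$. By uniform integrability and Parseval's identity,

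$$J\to\frac1s\int_0^s\frac{f_*'^2}{f_*}\le\frac{2x\sum_{j\ge1}j^2q^{2j^2}}{1-2\sum_{j\ge1}q^{j^2}}\le\frac{2xq^2(1+5q^6)}{1-2q-3q^4}\le\frac{2xq^2}{1-3q}.$$

*Second, we bound $\beta$.* Given $L$, the variable $H$ lies on a known translate of $D\mathbb Z$. After translating, use the rule

$$t(z)=jD+\frac{D}{1+e^{-D(z-jD-D/2)}},\qquad jD\le z<(j+1)D.$$

It has the same risk at every lattice point, so consider the point $0$. Substituting $u=D(z-D/2)$, the range $|z|\le D$ contributes at most

$$2D\phi(D/2)\int_{\mathbb R}\frac{e^{-u/2}}{(1+e^{-u})^2}\,du=\pi D\phi(D/2).$$

Elsewhere $|t(z)|\le2|z|$, which contributes at most $4\,\mathbb E[\xi^2;|\xi|>D]\le16D\phi(D)$. $\square$

### Proof of Theorem 3

In Proposition 1, take $D^2/8=m+\frac14\log(\pi/m)$. Then $x=m-\frac14\log(\pi/m)+o(1)$. Each of the first two terms is $(2+o(1))\pi^{1/4}m^{3/4}e^{-m}$, and the third is negligible. This proves the upper bound on $1-\Delta_M$.

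For the lower bound, (1) lets us restrict attention to pairs $(H,L)$ with

$$J+\beta\le me^{-m}.\tag{A.4}$$

All error terms below are uniform over these pairs as $m\to\infty$. Define

$$\bar\beta=\beta+2e^{-m},\qquad B=2\sqrt{\pi m}\,e^{-m},\qquad \kappa=\log(B/\bar\beta)=O(\log m).$$

Let $\sigma=m^3$ and $\Gamma=1/(2\sqrt\pi\sigma)$. Put $U=Z+\sigma\xi'$, with $\xi'$ a further independent standard normal variable. Let $(H',L')$ be a conditionally independent copy of $(H,L)$ given $U$, and set

$$\Pi=\mathbb P(|H-H'|\le e^{-m/3}).$$

**Lemma 2.** *Under (A.4), $\displaystyle\Pi\ge\frac{2\pi\Gamma}{\sqrt m}\Big(1+\frac{\kappa-o(1)}{2m}\Big)$.*

**Lemma 3.** *Under (A.4), if $\Pi\ge2\pi\Gamma/\Omega$ for some $\Omega>0$ with $\Omega^2=m+O(\log m)$, then $J\ge(2-o(1))\Omega^2e^{-\Omega^2}$.*

By Lemma 2, we can apply Lemma 3 with $\Omega^2=m-\kappa+o(1)$. This gives

$$J\bar\beta\ge(2-o(1))\,me^{-m}B=(4-o(1))\sqrt\pi\,m^{3/2}e^{-2m}.$$

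Therefore $J+\beta\ge2\sqrt{J\bar\beta}-2e^{-m}\ge(4-o(1))\pi^{1/4}m^{3/4}e^{-m}$. $\square$

### Proof of Lemma 2

Let $t_k(z)=\mathbb E[H\mid Z=z,L=k]$. Split its risk into overestimation and underestimation:

$$R_k^\pm(h)=\mathbb E\{t_k(h+\xi)-h\}_\pm^2,\qquad R_k=R_k^++R_k^-.$$

Then $\mathbb ER_L(H)=\beta$.

*First, we prove a two-point bound.* Let $d=h'-h>0$. For $A,A'>0$, the minimum over $t$ of $A(t-h)_+^2+A'(h'-t)_+^2$ is $d^2AA'/(A+A')$. Apply this with $A=\gamma\phi(z-h)$ and $A'=\gamma^{-1}\phi(z-h')$, where $\gamma>0$. Integrating over $z=h+d/2+y$ gives

$$\gamma R_k^+(h)+\gamma^{-1}R_k^-(h')\ge d^2\phi(d/2)\int\frac{e^{-y^2/2}\,dy}{2\cosh(yd/2-\log\gamma)}.\tag{A.5}$$

*Second, we form clusters.* Call a support point $(h,k)$ good if $R_k(h)\le m^3e^{-m}$. By Markov's inequality, the good points have total probability at least $1-m^{-2}$.

Take $\gamma=1$ in (A.5) and use $\cosh u\le e^{u^2/2}$. Two good points with the same label, at distance $d$, then satisfy

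$$\frac{d^2e^{-d^2/8}}{\sqrt{4+d^2}}\le2m^3e^{-m}.$$

For large $m$, this forces $d\le e^{-m/3}$ or $d\ge\sqrt m$. The good points of each label therefore split into clusters of diameter at most $e^{-m/3}$, separated by at least $\sqrt m$.

For a cluster $c$ with label $k$, let $p_c$ be its probability and $a_c$ a point of it minimizing $R_k$. Put

$$r_c^\pm=R_k^\pm(a_c)+e^{-m},\qquad \kappa_c^\pm=\log\frac{B}{2r_c^\pm}=O(\log m).$$

These definitions give $\sum_cp_c(r_c^++r_c^-)\le\bar\beta$.

*Third, we assign disjoint intervals to the clusters.* Let $c,c'$ have the same label, with $d=a_{c'}-a_c>0$. Use (A.5) with $\gamma=(r_{c'}^-/r_c^+)^{1/2}$. Since $\log\gamma=O(\log m)$ and $d\ge\sqrt m$,

$$2\sqrt{r_c^+r_{c'}^-}\ge d\phi(d/2)\int\frac{e^{-2(u+\log\gamma)^2/d^2}}{\cosh u}\,du\ge(1-o(1))\,\pi d\phi(d/2).$$

With $y=d^2/8\ge m/8$, taking logarithms yields

$$y\ge m+\tfrac12\log(y/m)+\tfrac12(\kappa_c^++\kappa_{c'}^-)-o(1).$$

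This shows that $y\ge m-O(\log m)$, and hence $\log(y/m)\ge-o(1)$. Substituting back and taking square roots,

$$d\ge\sqrt{8m}\Big(1+\frac{\kappa_c^++\kappa_{c'}^--o(1)}{4m}\Big).$$

Consequently, for a suitable deterministic $\eta_m\to0$ and

$$\ell_c^\pm=\sqrt{2m}\Big(1+\frac{\kappa_c^\pm-\eta_m}{2m}\Big),$$

the intervals $(a_c-\ell_c^-,a_c+\ell_c^+)$ with a common label are disjoint. Let $\ell_c=\ell_c^++\ell_c^-$ be their lengths.

The arithmetic–geometric mean inequality and $\log x\le x-1$ give

$$\frac{\kappa_c^++\kappa_c^-}2\ge\log\frac B{r_c^++r_c^-}\ge\kappa+1-\frac{r_c^++r_c^-}{\bar\beta}.$$

So the $p_c$-weighted sum of the left side is at least $\kappa-o(1)$. Expanding $\sqrt{\ell_c}$ to first order, we obtain

$$\Big(\sum_cp_c\sqrt{\ell_c}\Big)^2\ge\sqrt{8m}\Big(1+\frac{\kappa-o(1)}{2m}\Big).\tag{A.6}$$

*Finally, we bound $\Pi$.* Let $w_c=\mathbb P((H,L)\in c\mid U)$, so that $\Pi\ge\mathbb E\sum_cw_c^2$. Let $g$ be the $N(0,1+\sigma^2)$ density. The variable $U-H$ has density $g$ and is independent of $(H,L)$. Hence

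$$\mathbb E[w_c\,g(a_c-U)]=\mathbb E[(g*g)(a_c-H);(H,L)\in c]=p_c\Gamma(1+o(1/m)).$$

For a fixed label and any $u$, disjointness of the intervals gives

$$\sum_c\ell_c\,g(a_c-u)^2\le\int g^2+\max_c\ell_c\int|(g^2)'|=\Gamma(1+o(1/m)).$$

Summing over the $M$ labels and applying Cauchy–Schwarz,

$$\Pi\ge\frac{\big(\sum_c\sqrt{\ell_c}\,\mathbb E[w_c\,g(a_c-U)]\big)^2}{\mathbb E\sum_c\ell_c\,g(a_c-U)^2}\ge\frac\Gamma M\Big(\sum_cp_c\sqrt{\ell_c}\Big)^2(1-o(1/m)).$$

The lemma follows from (A.6) and $\sqrt{8m}/M=2\pi/\sqrt m$. $\square$

### Proof of Lemma 3

Let $\zeta=f'/f$, so that $J=\mathbb E\zeta(Z)^2$. Put $\bar\zeta=\mathbb E[|\zeta(Z)|\mid U]$ and $\mathcal G=\{\bar\zeta\le e^{-m/4}\}$. Then $\mathbb E\bar\zeta^2\le J$ and $\mathbb P(\mathcal G^c)\le me^{-m/2}$. Define

$$\psi(t)=\mathbb E[e^{it(Z-U)}\mid U],\qquad \chi(t)=\mathbb E[\zeta(Z)e^{it(Z-U)}\mid U].$$

*First, we derive two identities.* Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The conditional density of $Z-U$ is $p_U(y)\propto f(U+y)\phi_\sigma(y)$. It satisfies $p_U'(y)=\{\zeta(U+y)-y/\sigma^2\}p_U(y)$. Taking Fourier transforms,

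$$t\psi(t)+\sigma^{-2}\psi'(t)=i\chi(t).\tag{A.7}$$

Since $\psi(0)=1$, the solution is $\psi(t)=e^{-\sigma^2t^2/2}+i\sigma^2\int_0^te^{-\sigma^2(t^2-r^2)/2}\chi(r)\,dr$. Using $|\chi|\le\bar\zeta$ and $t^2-r^2\ge t(t-r)\ge0$ on the range of integration,

$$|\psi(t)-e^{-\sigma^2t^2/2}|\le\bar\zeta\min\{\sigma^2|t|,2/|t|\}\le2\sigma\bar\zeta.\tag{A.8}$$

Next, let $\alpha=\sigma^2/(1+\sigma^2)$. Gaussian regression gives $Z-U=\alpha(H-U)+\sqrt\alpha\,\xi''$, with $\xi''$ standard normal and independent of $(H,U)$. Therefore

$$|\psi(t)|\le e^{-\alpha t^2/2},\qquad \mathbb E[e^{it\alpha(H-H')}\mid U]=e^{\alpha t^2}|\psi(t)|^2.\tag{A.9}$$

*Second, we bound the frequencies $|t|\ge1$ by $J$.* On $\mathcal G$, the left side of (A.8) is at most $2\sigma e^{-m/4}$. By (A.9) it is also at most $2e^{-t^2/4}$, and hence at most the geometric mean of these bounds. Fourier inversion gives $\|p_U-\phi_\sigma\|_\infty=O(\sqrt\sigma e^{-m/8})=o(\Gamma)$ on $\mathcal G$.

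Now $Z-U$ is independent of $Z$, and $\int\phi_\sigma^2=\Gamma$. By Plancherel's theorem,

$$\frac1{2\pi}\mathbb E\Big[\mathbf 1_{\mathcal G}\int|\chi|^2\Big]=\mathbb E[\mathbf 1_{\mathcal G}\,\zeta(Z)^2p_U(Z-U)]\le(1+o(1))\Gamma J.$$

Equation (A.7) implies $|\chi|^2\ge t^2|\psi|^2+\sigma^{-2}t(|\psi|^2)'$. Integrating by parts,

$$\int_{|t|\ge1}|\chi|^2\ge\int_{|t|\ge1}(t^2-\sigma^{-2})|\psi|^2-2\sigma^{-2}|\psi(1)|^2.$$

By (A.8), $\mathbb E|\psi(1)|^2\le2e^{-\sigma^2}+8J$. Since $\sigma^{-2}=o(\Gamma)$, we conclude that

$$\frac1{2\pi}\mathbb E\Big[\mathbf 1_{\mathcal G}\int_{|t|\ge1}t^2|\psi|^2\Big]\le(1+o(1))\Gamma J+O(e^{-\sigma^2}).\tag{A.10}$$

*Third, we use the hypothesis on $\Pi$.* Take the Cohn–Elkies pair [14]

$$\Lambda(y)=\frac{\sin^2\pi y}{\pi^2y^2(1-y^2)},\qquad F(x)=\Big(1-|x|+\frac{\sin2\pi|x|}{2\pi}\Big)\mathbf 1\{|x|\le1\}.$$

Direct integration gives $\Lambda(y)=\int F(x)e^{-2\pi ixy}dx$. We have $F\ge0$, and $F(x)\ge1-|x|$ for $|x|\le1/2$. Also $\Lambda\le\Lambda(0)=1$, with $\Lambda\ge0$ on $[-1,1]$ and $\Lambda\le0$ outside.

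Let $\Omega_1=\Omega+1/(2\Omega)$. By Fourier inversion and (A.9),

$$\begin{aligned}\frac1{2\pi}\mathbb E\Big[\mathbf 1_{\mathcal G}\int\Lambda(t/\Omega_1)e^{\alpha t^2}|\psi|^2dt\Big]&=\frac{\Omega_1}{2\pi}\,\mathbb E\Big[\mathbf 1_{\mathcal G}F\Big(\frac{\Omega_1\alpha(H-H')}{2\pi}\Big)\Big]\\&\ge\frac{\Omega_1}{2\pi}(1-\Omega_1e^{-m/3})(\Pi-me^{-m/2})\\&\ge\Gamma\Big(1+\frac{1-o(1)}{2\Omega^2}\Big).\end{aligned}\tag{A.11}$$

*Finally, we split the integral in (A.11).* The range $|t|\ge\Omega_1$ contributes at most zero. By (A.8), the range $|t|\le1$ contributes at most

$$\frac1{2\pi}\int_{-1}^1e^{t^2}\big(e^{-\sigma^2t^2/2}+2\sigma e^{-m/4}\big)^2dt\le\Gamma(1+o(1/m)).$$

On the remaining range $1\le|t|\le\Omega_1$, we claim that uniformly

$$\Lambda(t/\Omega_1)e^{t^2}\le(1+o(1))\frac{e^{\Omega^2}}{4\Omega^4}\,t^2.\tag{A.12}$$

By symmetry take $t>0$. If $t\le\Omega-\Omega^{-1/2}$, the left side is at most $e^{\Omega^2-\sqrt\Omega}$, which suffices. Otherwise $|t-\Omega|=o(1)$. Using $\Lambda(y)\le(1-y)/\{y^2(1+y)\}$ on $(0,1]$ and then $1+u\le e^u$,

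$$\Lambda(t/\Omega_1)\le(1+o(1))\frac{1+2\Omega(\Omega-t)}{4\Omega^2}\le(1+o(1))\frac{e^{2\Omega(\Omega-t)}}{4\Omega^2}.$$

Since $2\Omega(\Omega-t)=\Omega^2-t^2+o(1)$, this proves (A.12).

Combining the three ranges with (A.10) and (A.11) gives

$$\frac{(1-o(1))\Gamma}{2\Omega^2}\le(1+o(1))\frac{e^{\Omega^2}}{4\Omega^4}\big\{\Gamma J+O(e^{-\sigma^2})\big\}.$$

The last error is negligible because $\sigma^2=m^6$. Rearranging proves the lemma. $\square$

### Proof of Proposition 2

For each $\mu_0\in[1/4,3/4]$, choose $b$ with $\mathbb E_Q[Y\mid Y\le b]=\mu_0$. The exponential density is strictly decreasing, so $b>2\mu_0$. By compactness, $b\ge2\mu_0+3\eta$ for a fixed $\eta>0$. Let $K=\lceil NQ([0,b])\rceil$.

By Gaussian and binomial tail bounds, outside an event of probability $O(e^{-cn})$ we have $\hat\theta\le\mu_0+\eta$ and $Y_{(K)}>b-\eta\ge2\hat\theta$. In that case $\mathcal S_K$ consists of the $K$ smallest external outcomes.

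Comparing those outcomes with $\{Y_j:Y_j\le b\}$, as in (A.2), shows that their average has MSE $O(1/N)$ about $\mu_0$. The exceptional event contributes $o(1/n)$ by Cauchy–Schwarz, since any average of $K$ external outcomes lies between $0$ and $K^{-1}\sum_{j\le N}Y_j$. Thus the oracle's MSE is $1/n_1+o(1/n)$, uniformly in $\mu_0$.

Now apply (A.3) with $\mu_0=1/2+H/\sqrt n$. By Proposition 1, $\mathrm{mmse}(H\mid Z)$ can be arbitrarily close to one. Hence $\liminf\mathcal R_n\ge1$, and $\hat\tau_{\rm aipw}$ gives the reverse inequality. $\square$
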